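# A Nearly Minimax DWO Estimator for Every Fixed Design and Every Known Log-Concave Noise Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation of a value $f(x_0)$, or of any other linear functional of a regression function, from observations $y_i=f(x_i)+e_i$, $i=1,\dots,n$, at arbitrary fixed design points. The errors are independent and have known log-concave densities. Direct Weight Optimization (DWO) is nearly minimax for Gaussian noise, but for other laws, such as the uniform one, all linear estimators can lose a power of $n$. We determine the minimax risk up to powers of $\ln n$, uniformly in the design and in the noise law. The result holds for Hölder classes of any smoothness and dimension, for Taylor classes, and for all linear models. The risk is the DWO risk computed with effective noise variances, which solve a fixed-point equation involving the DWO risks at the design points. A reweighted DWO estimator attains it, and adapts with high probability to an unknown Lipschitz constant in a given range. For linear regression with uniform noise, the effective variances are proportional to the $\ell_1$ Lewis weights of the design.

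**Keywords:** Non-parametric regression, Minimax estimators, Non-Gaussian noise, Adaptive algorithms, Lewis weights

## 1. INTRODUCTION

In non-linear system identification one often has to estimate $f(x_0)$ from observations
$$y_i=f(x_i)+e_i,\qquad i=1,\dots,n, \tag{1}$$
whose design points are scattered very unevenly. The DWO method (Sacks and Ylvisaker, 1978; Roll *et al.*, 2005) uses a linear estimator $\sum w_iy_i$ and minimizes its worst-case mean-square error (MSE) for the design at hand. Juditsky *et al.* (2004) made the method adaptive to an unknown Lipschitz constant, assuming Gaussian noise. For that noise the optimal weights are minimax up to a factor $1.25$, for every design and every symmetric convex class (Donoho, 1994).

The weights depend on the noise only through its variance. Yet a constant observed in uniform noise can be estimated with error of order $1/n$, while linear estimators give $1/\sqrt n$. This raises the question of what replaces the DWO risk, as the measure of what a given design can deliver, when the noise is not Gaussian.

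Answers are known in several special situations. Parametric asymptotics for irregular densities are classical (Ibragimov and Has'minskii, 1981). For one-sided errors and regular designs, optimal rates were found by Jirak *et al.* (2014) for function values and by Reiß and Selk (2017) for integrals. Yi and Neykov (2024) treat linear regression with uniform noise and random designs. Young *et al.* (2026) exploit a smooth noise density in local polynomial regression. The general finite-sample theory (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009) covers models in which the risk is determined by the hardest pair of hypotheses. Model (1) is not among them: as Proposition 5 shows, the two-point bound can be too small by a power of $n$, even for a function value.

We give an answer, up to logarithmic factors, for every design and every known log-concave noise law. To our knowledge, none was available before, even for linear models. The precision that can be extracted from $y_i$ depends on how well $f(x_i)$ can be located. That accuracy, in turn, is a DWO risk computed from the precisions of all the observations. This loop has a unique fixed point, which determines the minimax risk.

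Several ingredients have precedents. A precision that depends on the resolution appears in the smoothed Fisher information of Gupta *et al.* (2022). Self-consistent equations and leave-one-out arguments are familiar from the asymptotic theory of large random designs (Bean *et al.*, 2013). Our fixed-point iteration extends that of Cohen and Peng (2015) for the weights of Lewis (1978). The estimator uses the resampling ("golfing") idea of Gross (2011). The adaptation rule is that of Lepski (1990) and Goldenshluger and Nemirovski (1997).

## 2. PROBLEM STATEMENT

In (1), $n\ge3$ and the design is non-random; repeated points are allowed. The errors are independent and centered, and $e_i$ has a known log-concave density $p_i$. No symmetry or smoothness of $p_i$ is assumed.

The function $f$ belongs to a convex class $\mathcal F=-\mathcal F$. We discard any observation at whose design point all members of $\mathcal F$ vanish. Three kinds of classes are of particular interest. Let $\beta>0$ and $m=\lceil\beta\rceil-1$.

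* The *Hölder class* $\mathcal H(L)$ consists of the $f\in C^m(\mathbb R^d)$ such that $|\partial^\alpha f(x)-\partial^\alpha f(x')|\le L|x-x'|^{\beta-m}$ for $|\alpha|=m$. The case $d=1$, $\beta=2$ is that of Juditsky *et al.* (2004).
* The *Taylor class* consists of the $f:\mathbb R^d\to\mathbb R$ such that $|f(x)-P(x)|\le L|x-x_0|^\beta$ for some polynomial $P$ of degree at most $m$. The usual DWO quadratic program is exact for this class.
* A *linear model* is any linear space of functions.

The target is a linear functional $\theta_0(f)$, for example $f(x_0)$. Its minimax risk is
$$\mathcal R^*=\inf_{\hat\theta}\sup_{f\in\mathcal F}E_f\big(\hat\theta-\theta_0(f)\big)^2 .$$

Put $\theta_i(f)=f(x_i)$ for $i\ge1$. For $v\in(0,\infty)^n$ and $j=0,\dots,n$, the DWO risk with noise variances $v_i$ is
$$U_j^*(v)=\min_{w\in\mathbb R^n}\Big\{\sup_{f\in\mathcal F}\Big(\theta_j(f)-\sum_iw_if(x_i)\Big)^2+\sum_iv_iw_i^2\Big\}. \tag{2}$$
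We exclude the trivial cases by assuming $0<U_0^*(v)<\infty$. This condition does not depend on $v$.

Below, $\|\cdot\|_r$ is the $L^r$ norm of a random variable. The positive constants $C$ and $c$ are absolute unless stated otherwise.

## 3. REWEIGHTED DWO ESTIMATOR

Let $p$ be a log-concave density with distribution function $F$ and median $\mu$. Put $G=\min(F,1-F)$ and $h=p/G$. Define the *effective variance at resolution* $s>0$ by
$$V(s)=\inf_{t:\,G(t)>0}\Big\{\frac{G(t)}{p(t)^2}+\frac{s}{p(t)}\Big\}. \tag{3}$$
Within a factor two, the first term is the asymptotic variance of the sample quantile at $t$. For $N(0,\sigma^2)$ noise, $V(s)\asymp\sigma^2+\sigma s$. For uniform noise on $[-1,1]$, $V(s)=2s$.

Write $V_i$ for the function (3) of $p_i$. The system
$$v_i=V_i(s_i),\qquad s_i^2=U_i^*(v),\qquad i=1,\dots,n, \tag{4}$$
has a unique positive solution. Iterating (4) halves the distance to it in the metric $\max_i|\ln s_i-\ln s_i'|$; see Appendix A. From now on $(v,s)$ denotes this solution, and
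$$s_0^2=U_0^*(v). \tag{5}$$
Let $W$ be the $(n+1)\times n$ matrix whose row $j$ is the minimizer in (2). Fix points $t_i$ at which the expression in (3), for $p_i$ and $s_i$, is at most $2v_i$.

Given $\delta\in(0,1/2]$, set
$$q=\lceil10\ln(n/\delta)\rceil,\quad K=\lceil\log_2\log_2n\rceil,\quad J=\lceil\log_2(6n)\rceil,\quad\rho=\frac1{JK}.$$

The weights will be applied to transformed observations. For a density $p$, a point $t$ and a width $\Delta>0$, the transform $\psi$ is defined as follows. If $\Delta h(\mu)\ge1$, then $\psi(y)=y$. Otherwise, let $t'$ be the point nearest to $t$, between $t$ and $\mu$, with $\Delta h(t')\le1$. Put $\zeta=h(t')/(2q)$ if $t\le\mu$, and $\zeta=-h(t')/(2q)$ if $t>\mu$. Then
$$\psi(y)=\sum_{l=0}^qc_l\,\frac{\exp(-\zeta_ly)}{E\exp(-\zeta_le)},\qquad \zeta_l=\zeta\sin^2\frac{\pi l}{2q}, \tag{6}$$
where $e\sim p$. The coefficients are determined by $\sum c_lP(\zeta_l)=-P'(0)$ for all polynomials $P$ of degree at most $q$.

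Call an index $i$ *heavy* if $s_i^2>c_*\rho^2v_i/q$, and *light* otherwise. Put $\lambda_0=n$ and $\lambda_k=C_*q^{11/2}\sqrt{\lambda_{k-1}}$. Here $c_*$ is a small and $C_*$ a large absolute constant. The algorithm is as follows.

1. For each stage $k=1,\dots,K$, draw diagonal matrices $D_1,\dots,D_J$, independently of the data. Their heavy entries equal $1$. Within a stage, the light entries are independent, and equal $1/\rho$ with probability $\rho$ and $0$ otherwise. Say that $i$ is *used* at the stage if one of its $J$ entries is non-zero. For a light $i$ this has probability at most $1/K$. We can therefore couple the stages so that no light index is used in two of them, and we do so.

2. At stage $k$, put $z_i=y_i$ if $i$ is heavy or $k=1$. For the other used indices put
$$z_i=g_i^{(k-1)}+\psi_i\big(y_i-g_i^{(k-1)}\big),$$
where $\psi_i$ is the transform for $p_i$, $t_i$ and $\Delta=\lambda_{k-1}s_i$.

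3. Compose the $J$ affine maps
$$g\mapsto W\big(g+D_l(z-g)\big),\qquad l=1,\dots,J, \tag{7}$$
of $\mathbb R^{n+1}$, where the coordinate $g_0$ is ignored on the right. Let $g^{(k)}$ be the fixed point of the composition, or $0$ if there is no unique one.

4. After stage $K$, output $\hat\theta=g_0^{(K)}$.

## 4. MAIN RESULTS

The assumptions of Section 2 are in force throughout.

**Theorem 1.** For every symmetric convex class $\mathcal F$ and every $f\in\mathcal F$,
$$\Pr\nolimits_f\big\{|\hat\theta-\theta_0(f)|>Cs_0\ln^{11}(n/\delta)\big\}\le\delta. \tag{8}$$
Moreover, $\sqrt{\mathcal R^*}\le Cs_0\ln^{11}n$.

**Theorem 2.** For a Hölder class,
$$\sqrt{\mathcal R^*}\ge c(d,\beta)\,\frac{s_0}{\ln^{7/2}n}.$$
For a Taylor class the same holds with $\ln^2n$ in the denominator. For a linear model it holds with $\ln^2n$ and an absolute constant.

Note that the constants do not depend on the design, the noise densities, the functional or $L$. For linear models they do not depend on the number of parameters either.

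**Corollary 3.** Let $y_i=a_i^T\vartheta+e_i$, where the non-zero vectors $a_i$ span $\mathbb R^k$, the parameter $\vartheta$ is unrestricted, and the $e_i$ are uniform on $[-1,1]$. Let $\ell_i$ be the $\ell_1$ Lewis weights, that is, the positive solution of $\ell_i^2=a_i^T(\sum_ja_ja_j^T/\ell_j)^{-1}a_i$. For every $b\ne0$, the minimax risk for $b^T\vartheta$ satisfies
$$\frac{c}{\ln^4n}\le\frac{\mathcal R^*}{b^T\big(\sum_ja_ja_j^T/\ell_j\big)^{-1}b}\le C\ln^{22}n .$$

Now suppose that $\mathcal F=\mathcal H(L)$ with $L\in[L_{\min},L_{\max}]\subset(0,\infty)$ unknown. Let $N=\lceil\log_2(L_{\max}/L_{\min})\rceil$. For $k=0,\dots,N$, run the algorithm with $L_k=2^{-k}L_{\max}$ and $\delta/(N+1)$, and let $I_k$ be the confidence interval given by (8). Let $\tilde\theta$ be the midpoint of the last non-empty intersection $I_0\cap\dots\cap I_k$.

**Corollary 4.** For every $L\in[L_{\min},L_{\max}]$ and $f\in\mathcal H(L)$, with probability at least $1-\delta$,
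$$|\tilde\theta-\theta_0(f)|\le C(d,\beta)\sqrt{\mathcal R^*(L)}\,\ln^{15}\frac{n(N+1)}\delta ,$$
where $\mathcal R^*(L)$ is the minimax risk for known $L$.

Neither of the two classical benchmarks can replace $s_0$.

**Proposition 5.** Let $d=\beta=2$, $\theta_0(f)=f(x_0)$, and let the noise be uniform on $[-1,1]$. For every even square $n$ there are a design, a point $x_0$ and a constant $L$ such that the following holds over $\mathcal H(L)$.

* $s_0\asymp Ln^{1/4}$.
* Every linear estimator has worst-case root MSE at least $cLn^{1/2}$.
* Two functions whose observation laws are within total variation $1/2$ differ at $x_0$ by at most $CL$.

## 5. CONCLUSION

For the classes considered here, regression with known log-concave noise is as hard, up to logarithms, as Gaussian regression with the variances (4). These variances do not depend on the target functional, so one computation describes the accuracy of all linear functionals.

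We have not optimized the powers of the logarithm, and adaptation to an unknown noise density is not treated. Some restriction on the class is needed in Theorem 2: Appendix D gives a symmetric convex class for which the lower bound fails.

## APPENDIX A

This appendix collects the facts used in both main proofs.

1\) For a log-concave density, the function $u\mapsto p(F^{-1}(u))$ is positive and concave on $(0,1)$ (Bobkov, 1996). Its derivative is $p'/p$. Its quotient by $u$ is non-increasing, and its quotient by $1-u$ is non-decreasing. Hence the continuous function $h$ does not decrease as one moves away from $\mu$, and
$$|p'|/p\le h\ \text{ a.e.},\qquad p(t)\le2p(t')\ \text{ for $t'$ between $t$ and $\mu$}. \tag{9}$$
Since $(\ln F)'=h$ to the left of $\mu$,
$$F(t-x)\le F(t)\exp(-xh(t)),\qquad t\le\mu,\ x\ge0, \tag{10}$$
and symmetrically on the right. Using (10) at $t=\mu$, together with (9) and (3), we obtain for centered $e\sim p$ and $r\ge1$
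$$\|e\|_r\le\frac{Cr}{p(\mu)},\qquad\frac{s}{2p(\mu)}\le V(s)\le\frac1{2p(\mu)^2}+\frac s{p(\mu)}. \tag{11}$$

2\) Both $V_i$ and $U_j^*$ are non-decreasing. For $\lambda\ge1$ they satisfy
$$V_i(\lambda s)\le\lambda V_i(s),\qquad U_j^*(\lambda v)\le\lambda U_j^*(v). \tag{12}$$
So the map $T(s)_i=U_i^*(V_1(s_1),\dots,V_n(s_n))^{1/2}$ is monotone, with $T(\lambda s)\le\sqrt\lambda\,T(s)$. It maps $(0,\infty)^n$ into itself, and is therefore a $1/2$-contraction in the logarithmic metric. This proves the claims about (4).

Iterating $T$ also gives a comparison rule: $T(s')\le s'$ implies $s\le s'$, and $T(s')\ge s'$ implies $s\ge s'$.

3\) For all $i$, $j$ and $f\in\mathcal F$,
$$\Big|\sum_iW_{ji}f(x_i)-\theta_j(f)\Big|\le s_j,\qquad\sum_iW_{ji}^2v_i\le s_j^2,\qquad|W_{ji}|\le2s_jp_i(t_i). \tag{13}$$
Only the last bound needs a proof. Subtract $\tau$ from entry $i$ of row $j$, and add $\tau$ times row $i$. Optimality of row $j$ and the triangle inequality give
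$$s_j\le\big(s_j^2-2\tau v_iW_{ji}+\tau^2v_i\big)^{1/2}+|\tau|s_i .$$
Letting $\tau\to0$ with the sign of $W_{ji}$ yields $|W_{ji}|\le s_js_i/v_i$. By the choice of $t_i$, we have $s_i/v_i\le2p_i(t_i)$.

4\) For any $v\in(0,\infty)^n$ put $\mathcal K=\{f\in\mathcal F:\sum f(x_i)^2/v_i\le1\}$. We use the following form of the duality in (Donoho, 1994):
$$\sqrt{U_j^*(v)}\le\sup_{f\in\mathcal K}\theta_j(f)\le\sqrt{2U_j^*(v)}. \tag{14}$$
The right inequality is Cauchy–Schwarz. For the left one, consider the concave function
$$\Omega(z)=\sup\Big\{\theta_j(f):f\in\mathcal F,\ \sum(f(x_i)-z_i)^2/v_i\le1\Big\}.$$
It is finite near $0$, so it has a supergradient $w$ there. For each $f\in\mathcal F$, minimize $\Omega(0)+w^Tz$ over the $z$ for which $f$ is feasible. This gives
$$\theta_j(f)-\sum w_if(x_i)+\Big(\sum v_iw_i^2\Big)^{1/2}\le\Omega(0),$$
and (14) follows.

## APPENDIX B

This appendix proves Theorem 1.

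1\) The transform (6) is almost exactly unbiased on its window.

**Lemma 6.** Let $e\sim p$ be centered, $|\eta|\le\Delta$, and $\xi=\psi(e+\eta)-\eta$. Then
$$|E\xi|\le\frac{\exp(-q)}{p(t)},\qquad E\xi^2\le Cq^6\Big(\frac{G(t)}{p(t)^2}+\frac\Delta{p(t)}\Big),\qquad\|\xi\|_q\le\frac{Cq^3}{p(t)}.$$

*Proof.* If $\Delta h(\mu)\ge1$, then $\xi=e$ and $1/p(\mu)\le2\Delta$. The bounds follow from (9) and (11).

Otherwise assume, by symmetry, that $t\le\mu$. Put $\alpha=F(t')$ and $h'=h(t')$. Either $t'=t$ or $h'=1/\Delta$. So (9) gives
$$\frac1{\alpha h'^2}\le\frac{G(t)}{p(t)^2}+\frac{2\Delta}{p(t)},\qquad\frac1{\alpha h'}\le\frac2{p(t)},\qquad|\eta|\le\frac1{h'}\le\frac1{p(t)}. \tag{15}$$

Let $Y_l=\exp(\zeta_l(t'-e))$. Then $EY_l\ge\alpha$, and $Y_l\le1$ on $\{e>t'\}$. For $1\le r\le q$ we have $r\zeta_l\le h'/2$, so (10) gives $EY_l^r1\{e\le t'\}\le2\alpha$. Thus $EY_l^r\le3EY_l$, and $Z_l=Y_l/EY_l$ satisfies
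$$\|Z_l\|_2\le\sqrt{3/\alpha},\qquad \|Z_l\|_q\le3/\alpha .$$

The $\zeta_l$ are the extremal points of the Chebyshev polynomial of degree $q$ on $[0,\zeta]$. By Lagrange's formula the $c_l$ alternate in sign. Applying their defining identity to this polynomial gives $\sum|c_l|=2q^2/\zeta=4q^3/h'$. Now
$$\psi(e+\eta)=\sum_lc_l\exp(-\zeta_l\eta)Z_l,\qquad\zeta|\eta|\le\frac1{2q},$$
so the two moment bounds follow from (15).

Finally, $|E\xi|$ is the error in the derivative at the node $0$ when $x\mapsto\exp(-x\eta)$ is interpolated at the $\zeta_l$. The interpolation remainder formula bounds it by $2|\eta|^{q+1}\zeta^q/(q+1)!\le\exp(-q)/p(t)$. $\square$

2\) Fix $f$ and one stage. Put $\xi_i=z_i-f(x_i)$ for the used indices, and $\xi_i=0$ for the others. The map (7) acts on the error vector $u=(g_j-\theta_j(f))_j$ by
$$u\mapsto W(I-D_l)u+b^0+WD_l\xi ,$$
where $b^0$ is the vector of biases in (13). The composition of the $J$ maps is therefore $u\mapsto Ru+b+Q\xi$. Here $R$, $b$ and $Q$ depend only on $f$ and on the matrices $D_l$ of this stage.

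**Lemma 7.** With probability at least $1-2(n+1)^2\exp(-q)$, for all $i\ge1$ and $j\ge0$,
$$|R_{ji}|\le\frac{s_j}{2ns_i},\quad|b_j|\le Cs_j,\quad\sum_iQ_{ji}^2v_i\le\frac{Cs_j^2}{\rho^2},\quad|Q_{ji}|\le\frac{Cs_jp_i(t_i)}\rho .$$

*Proof.* For a random vector $u$ whose entries lie in a Euclidean space, put $\mathcal N(u)=\max_j\||u_j|\|_q/s_j$. The heavy entries of $I-D_l$ vanish. The light entries are independent, centered and bounded by $1/\rho$.

Let $u$ be independent of $D_l$. Symmetrization and the Khintchine–Kahane inequality, whose constant is $C\sqrt q$ (Ledoux and Talagrand, 1991), followed by Minkowski's inequality, give
$$\big\|\,|(W(I-D_l)u)_j|\,\big\|_q\le\frac{C\sqrt q}\rho\Big(\sum_{i\text{ light}}W_{ji}^2s_i^2\Big)^{1/2}\mathcal N(u)\le C\sqrt{c_*}\,s_j\,\mathcal N(u).$$
Choose $c_*$ so that $C\sqrt{c_*}\le1/2$.

Consider a recursion $u^l=W(I-D_l)u^{l-1}+\gamma^l$, where $u^0$ is non-random, $\gamma^l$ is a function of $D_l$, and $|\gamma_j^l|\le\Gamma s_j$. By the last display,
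$$\mathcal N(u^J)\le2^{-J}\mathcal N(u^0)+2\Gamma .$$
We apply this four times, using (13). In the last three cases $u^0=0$.

* For column $i$ of $R$, take $u^0$ equal to $s_i$ times the $i$th unit vector, and $\Gamma=0$.
* For $b$, take $\gamma^l=b^0$, with $\Gamma=1$.
* For the rows of $Q$, take the vector entries $\gamma_j^l=(W_{ji}(D_l)_{ii}\sqrt{v_i})_i$, with $\Gamma=1/\rho$.
* For column $i$ of $Q$, take $\gamma_j^l=W_{ji}(D_l)_{ii}$, with $\Gamma=2p_i(t_i)/\rho$.

A random variable exceeds three times its $L^q$ norm with probability at most $\exp(-q)$. A union bound completes the proof. $\square$

On the event of Lemma 7, $R$ is a $1/2$-contraction in the norm $\max_j|u_j|/s_j$. The fixed point $g^{(k)}$ is then unique, and
$$\max_j\frac{|g_j^{(k)}-\theta_j(f)|}{s_j}\le C+2\max_j\frac{|(Q\xi)_j|}{s_j}. \tag{16}$$

3\) We show by induction that the left side of (16) is at most $\lambda_k$, outside events of small probability. Rosenthal's inequality holds with constant $Cq$ (Johnson *et al.*, 1985). Since $q\ge\ln n$, it gives for independent $X_1,\dots,X_n$
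$$\Big\|\sum X_i\Big\|_q\le\sum|EX_i|+Cq\Big[\Big(\sum EX_i^2\Big)^{1/2}+\max_i\|X_i\|_q\Big]. \tag{17}$$
Condition on the matrices $D_l$ of all stages, and suppose that the bounds of Lemma 7 hold at each stage. Note that $1/\rho\le Cq^{3/2}$.

At stage $1$, $\xi_i=e_i$ for the used indices. By (9) and (11), $\|Q_{ji}e_i\|_r\le Crs_j/\rho$. So (17) gives $\|(Q\xi)_j\|_q\le Cq^2\sqrt{\lambda_0}\,s_j/\rho$.

At a stage $k>1$, split $(Q\xi)_j$ into its heavy and light parts. For a heavy $i$, (11) gives
$$4p_i(\mu_i)^2v_i^2\ge s_i^2>c_*\rho^2v_i/q .$$
Hence $Ee_i^2\le Cqv_i/\rho^2\le Cq^4v_i$. By (17), the heavy part has $L^q$ norm at most $Cq^3s_j/\rho$.

For the light part, condition also on the heavy observations and on those used at earlier stages. This fixes $g^{(k-1)}$. The light errors of stage $k$ remain independent, with their original laws. If the induction claim holds at stage $k-1$, Lemma 6 applies and gives $E\xi_i^2\le Cq^6\lambda_{k-1}v_i$. By (17) and Lemmas 6 and 7, the conditional $L^q$ norm of the light part is at most
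$$C\big(n\exp(-q)+q^4\sqrt{\lambda_{k-1}}\big)\frac{s_j}\rho\le Cq^{11/2}\sqrt{\lambda_{k-1}}\,s_j .$$

Markov's inequality and (16) now give the induction step for large $C_*$. The total exceptional probability is at most $2K(n+1)(n+2)\exp(-q)\le\delta$. Finally,
$$\lambda_K\le C_*^2q^{11}n^{2^{-K}}\le2C_*^2q^{11},$$
which proves (8).

4\) To bound the MSE, take $\delta=n^{-2}$. By (13) and (17), the linear estimate $\bar\theta=\sum W_{0i}y_i$ satisfies $\|\bar\theta-\theta_0(f)\|_q\le r_0:=Cq^2\sqrt n\,s_0$. Project $\hat\theta$ onto $[\bar\theta-3r_0,\bar\theta+3r_0]$.

Outside an event of probability $2n^{-2}$, this interval contains $\theta_0(f)$ and the error of the projection obeys the bound in (8). The error has $L^4$ norm at most $4r_0$. So the exceptional event contributes at most $Cr_0^2/n\le Cq^4s_0^2$ to the MSE. Averaging over the matrices $D_l$ removes the randomization without increasing the MSE. $\square$

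## APPENDIX C

This appendix proves Theorem 2. We construct a prior under which all the values $f(x_i)$ are uncertain at once. We then split the noise into components with finite Fisher information, and bound the resulting random information matrix.

1\) The prior is built from the following functions.

**Lemma 8.** There are finitely many functions $\varphi_k$ and a number $M\ge1$ such that

(i) $\sum_k\eta_k\varphi_k\in M\mathcal F$ whenever $\max|\eta_k|\le1$;

(ii) $\sum_i\big(\sum_k\eta_k\varphi_k(x_i)\big)^2/v_i\le M|\eta|^2$ for all $\eta$;

(iii) $\sum_k\varphi_k(x_i)^2\ge s_i^2/M$ for $i\ge1$, and $\sum_k\theta_0(\varphi_k)^2\ge s_0^2/4$.

One can take $M=1$ for a linear model, $M=C(d,\beta)$ for a Taylor class, and $M=C(d,\beta)\ln n$ for a Hölder class.

*Proof.* For a linear model, take functions whose restrictions to the design form an orthonormal basis for the form $\sum f(x_i)^2/v_i$, and use (14).

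In the other two cases, constants may depend on $d$ and $\beta$. By (14) there are $f_j\in\mathcal K$ with $\theta_j(f_j)\ge s_j/2$. We shall find functions $\varphi_k\in C\mathcal K$ such that
$$\sum_k|\varphi_k(x_i)|\ge|f_i(x_i)|,\qquad i=1,\dots,n, \tag{18}$$
and such that no point of $\mathbb R^d$ lies in more than $M_0$ of their supports. After $f_0$ is appended to the family, Cauchy–Schwarz gives (ii) and (iii) with $M=CM_0$. For a Hölder class (i) also follows, since an increment between two points involves at most $2(M_0+1)$ of the functions.

Let $\mathcal K_0\subset\mathcal K$ be the convex hull of $\pm f_1,\dots,\pm f_n$. We use Auerbach's argument. If a linear map $S$ has rank $r$ on the span of $\mathcal K_0$, choose $g_1,\dots,g_r\in\mathcal K_0$ to maximize $|\det(Sg_1,\dots,Sg_r)|$. Cramer's rule gives
$$Sf=\sum_kb_k(f)\,Sg_k,\qquad b_k\text{ linear},\quad|b_k|\le1\text{ on }\mathcal K_0. \tag{19}$$
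Take for $S$ the Taylor polynomial of degree $m$ at a point $a$, and put $\Pi_af=\sum b_k(f)g_k$. Then $\Pi_a$ has rank at most $C$ and maps $\mathcal K_0$ into $C\mathcal K_0$. The function $f-\Pi_af$ has zero Taylor polynomial at $a$.

For a Taylor class, take the functions $g_k$ defining $\Pi_{x_0}$. For each distinct design point $x_i$, add the product of $f_i-\Pi_{x_0}f_i$ with the indicator of $\{x_i\}$. Then (18) and (i) hold, with $M_0\le C$.

For a Hölder class we use a Whitney-type construction, with scales defined by counting points. Let $X$ be the set of distinct design points, and let $\bar l$ be the least integer with $2^{\bar l}>|X|$. For $0\le l<\bar l$, let $r_l(x)$ be the radius of the smallest closed ball about $x$ that contains at least $2^l$ points of $X$. The function $r_l$ is $1$-Lipschitz, and $r_l\le r_{l+1}$.

For $1\le l<\bar l$, choose a maximal set of centers $z\in X$ whose balls $B(z,r_l(z)/100)$ are disjoint. Every $x\in X$ lies within $r_l(z)/40$ of some center $z$. Assigning $x$ to one such center partitions $X$ into *cells of level $l$*. The only cell of level $\bar l$ is $X$ itself. The cells of level $1$ are single points.

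The balls $B(z,r_l(z)/2)$ of one level have bounded overlap. Indeed, those containing a given point have comparable radii, and their concentric small balls are disjoint. If a cell of level $l$ meets a cell of level $l+1<\bar l$ with center $z'$, then its own center lies in $B(z',r_{l+1}(z')/2)$. So a cell meets at most $C$ cells of the next level.

For a cell $Z'$ of level $l+1\ge1$, let its *anchor* $a(Z')$ be a point of $Z'$ that minimizes $r_l$. We claim that
$$|x-a(Z')|\le2r_l(x),\qquad x\in Z'. \tag{20}$$
If $l+1<\bar l$ and $r_l(x)\ge r_{l+1}(z')/40$, this follows from the size of the cell. Otherwise, the balls of radius $r_l(x)$ about $x$ and about $a(Z')$ each contain at least $2^l$ points of $X$. Their union contains fewer than $2^{l+1}$ points, either because it lies in $B(z',r_{l+1}(z')/20)$ or because $l+1=\bar l$. So the two balls meet, which gives (20).

Let $Z$ be a cell of level $l<\bar l$ with center $z$. Let $\chi_Z$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $B(z,r_l(z)/40)$ and supported in $B(z,r_l(z)/2)$. For each cell $Z'$ of level $l+1$ that meets $Z$, define
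$$S_{Z,Z'}f=\chi_Z\cdot\big(\Pi_{a(Z)}f-\Pi_{a(Z')}f\big).$$

This map has bounded rank, and it sends $\mathcal K_0$ into $C\mathcal K$. To see the latter, note from (20) that both anchors lie within $Cr_l(z)$ of $z$. For either anchor $a$, Taylor's theorem gives
$$|\partial^\alpha(f-\Pi_af)|\le CLr_l(z)^{\beta-|\alpha|}\quad\text{on }B(z,r_l(z)),\qquad|\alpha|\le m .$$
By Leibniz's rule, $\chi_Z(f-\Pi_af)\in\mathcal H(CL)$. Multiplication by $\chi_Z$ does not increase the weighted sum of squares.

Let the $\varphi_k$ be the functions $Sg_k$ of (19), for all $S=S_{Z,Z'}$ and for $S=\Pi_{a(X)}$. Their supports have overlap $M_0\le C\ln n$. If $Z_l$ is the cell of level $l$ containing $x\in X$, then $a(Z_1)=x$, and telescoping gives
$$f(x)=\Pi_{a(X)}f(x)+\sum_{l=1}^{\bar l-1}S_{Z_l,Z_{l+1}}f(x),\qquad f\in\mathcal K_0 .$$
Together with (19), this proves (18). $\square$

2\) The next lemma controls a random information matrix. The weights $\omega_i$ in our application are heavy-tailed, and replacing them by their means would lose a power of $n$.

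**Lemma 9.** Let $a_i\neq0$ be fixed vectors, let $\omega_i>0$ be independent random variables, and put $H=I+\sum\omega_ia_ia_i^T$. Define
$$A_i(\sigma)=E\frac{\omega_i}{1+\omega_i\sigma^2},\qquad B_i(\sigma)=E\frac{\omega_i}{(1+\omega_i\sigma^2)^2}.$$
Suppose that $H\preceq\Lambda I$ almost surely, with $\Lambda\ge3$. Suppose also that there are numbers $\iota_i$ and $\varepsilon\le1/(8\ln\Lambda)$ such that
$$\frac{A_i(\sigma)^2}{B_i(\sigma)}\le\iota_i\frac{|a_i|}\sigma\quad\text{for }0<\sigma\le|a_i|,\qquad\sum_i\iota_ia_ia_i^T\preceq\varepsilon I .$$
Then $EH^{-1}\succeq\frac34I$.

*Proof.* Put $\Gamma=\sup_{|b|=1}E(b^TH^{-1}b)^{-1/2}$, which is at most $\sqrt\Lambda$. Fix a unit vector $b$ and $t\ge1$. Define
$$H_0=I+(t-1)bb^T,\qquad H_t=H_0+\sum\omega_ia_ia_i^T,\qquad z=H_t^{-1}b,$$
and let $z_0=H_0^{-1}b=b/t$ and $S=1/(b^TH^{-1}b)$. The difference
$$\Delta=b^Tz_0-b^Tz=\frac1t-\frac1{S+t-1}$$
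has two further expressions:
$$\Delta=\sum_i\omega_i(a_i^Tz_0)(a_i^Tz)=\sum_i\omega_i(a_i^Tz)^2+(z-z_0)^TH_0(z-z_0).$$

Let $H_{t,i}=H_t-\omega_ia_ia_i^T$, and put $\sigma_i^2=a_i^TH_{t,i}^{-1}a_i$ and $\gamma_i=a_i^TH_{t,i}^{-1}b$. The pair $(\sigma_i,\gamma_i)$ is independent of $\omega_i$. By the Sherman–Morrison formula, $a_i^Tz=\gamma_i/(1+\omega_i\sigma_i^2)$. Therefore
$$E\Delta=\sum_i(a_i^Tz_0)\,E[\gamma_iA_i(\sigma_i)],\qquad E\Delta\ge\sum_iE[\gamma_i^2B_i(\sigma_i)].$$
Cauchy–Schwarz eliminates the $\gamma_i$ and gives
$$E\Delta\le\sum_i(a_i^Tz_0)^2\,E\frac{A_i(\sigma_i)^2}{B_i(\sigma_i)}.$$
Since $I\preceq H_{t,i}\preceq tH$, we have $\sigma_i\le|a_i|$ and $E(|a_i|/\sigma_i)\le\sqrt t\,\Gamma$. Hence
$$E\Delta\le\varepsilon\Gamma t^{-3/2}. \tag{21}$$

We always have $\Delta\ge0$, and $\Delta\ge1/(2t)$ when $S\ge2t$. So $\Pr\{S\ge2t\}\le2\varepsilon\Gamma/\sqrt t$ for all $t\ge1$. Since $S\le\Lambda$,
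$$E\sqrt S\le\sqrt2+\int_{\sqrt2}^{\sqrt\Lambda}\frac{2\sqrt2\,\varepsilon\Gamma}y\,dy\le\sqrt2+\sqrt2\,\varepsilon\Gamma\ln\Lambda .$$
Taking the supremum over $b$ gives $\Gamma\le2$. Now (21) at $t=1$ yields $1-Eb^TH^{-1}b\le2\varepsilon\le1/4$. $\square$

3\) We next split a noise density $p$. For $k\ge1$, put $\chi_k=\cos\big(\frac\pi2(\log_2(1/G)-k)\big)$ where $|\log_2(1/G)-k|\le1$, and $\chi_k=0$ elsewhere. Then $\sum\chi_k^2=1$ where $G>0$. So $p$ is a mixture of the densities $p\chi_k^2/\alpha_k$, with weights $\alpha_k=\int p\chi_k^2\asymp2^{-k}$. We call $k$ the *label*.

Let $h_k$ be the largest value of $h$ on $\{G=2^{-k}\}$. By Appendix A,
$$h_1=2p(\mu),\qquad h_k\le h_{k+1}\le4h_k,\qquad h_k\le2^kh_1 .$$
The function $\sqrt p\,\chi_k$ is Lipschitz and compactly supported. On its support, $|p'|/p$ and $|\chi_k'|$ are at most $Ch_k$. So component $k$ has Fisher information for location at most $C_0h_k^2$, with $C_0$ absolute.

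Choose an integer $\bar k\le\log_2n+C$ such that, with probability at least $3/4$, none of the $n$ labels exceeds $\bar k$. For a random label $k$, put $\omega=C_0h_{\min(k,\bar k)}^2$. We claim that the functions of Lemma 9 satisfy
$$\frac{A(\sigma)^2}{B(\sigma)}\le\frac{C\ln n}{V(\sigma)},\qquad0<\sigma\le1/h_1. \tag{22}$$

Let $k'$ be the largest $k\le\bar k$ with $h_k\sigma\le1$, and put $\Sigma=\sum_{k\le k'}2^{-k}h_k^2$. The truncated labels up to $k'$ contribute between $c\Sigma$ and $C\Sigma$ to each of $A(\sigma)$ and $B(\sigma)$. If $k'<\bar k$, the other labels add at most $C2^{-k'}/\sigma^2$ to $A(\sigma)$. This is at most $C\Sigma$, because $1/\sigma<4h_{k'}$. Thus $A^2/B\le C\Sigma$.

For $k\le k'$, evaluate (3) at the point that defines $h_k$. This gives $2^{-k}h_k^2\le2/V(\sigma)$. Summing over $k\le k'$ proves (22).

4\) Put $\kappa=c_0M^{-3/2}\ln^{-2}n$, with a small absolute constant $c_0$. Take the prior $f=\kappa\sum\eta_k\varphi_k$, where the $\eta_k$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. By Lemma 8(i), $f\in\mathcal F$. With $a_j=\kappa(\theta_j(\varphi_k))_k$ we have $\theta_j(f)=a_j^T\eta$, and
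$$\sum_{i\ge1}\frac{a_ia_i^T}{v_i}\preceq\kappa^2MI,\qquad|a_i|\ge\frac{\kappa s_i}{\sqrt M},\qquad|a_0|\ge\frac{\kappa s_0}2. \tag{23}$$

We check the assumptions of Lemma 9, with $\omega_i$ constructed from $p_i$ as in step 3. Taking a unit vector for $w$ in (2) shows that $s_i^2\le v_i$. By (11), $\sqrt{v_i}\le2/p_i(\mu_i)$. So (23) gives
$$|a_i|\le\kappa\sqrt{Mv_i}\le\frac1{2p_i(\mu_i)} .$$
It follows that $\omega_i|a_i|^2\le Cn^2$, and we can take $\Lambda=Cn^3$.

By (22) and (12), the condition on $A_i^2/B_i$ holds with $\iota_i=C\ln n/V_i(|a_i|)$. By (12) and (23), $V_i(|a_i|)\ge\kappa v_i/\sqrt M$. Therefore
$$\sum_i\iota_ia_ia_i^T\preceq C\kappa M^{3/2}(\ln n)\,I=\frac{Cc_0}{\ln n}\,I ,$$
and Lemma 9 applies when $c_0$ is small.

Now reveal the labels to the estimator. This cannot increase the Bayes risk, and the labels are independent of $\eta$. Given the labels, the errors are independent. Let $\mathcal I$ be the resulting finite information matrix for $\eta$. The prior has information matrix $\pi^2I$. By the van Trees inequality (Gill and Levit, 1995), the conditional Bayes risk for $a_0^T\eta$ is at least $a_0^T(\pi^2I+\mathcal I)^{-1}a_0$.

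When no label exceeds $\bar k$, we have $\pi^2I+\mathcal I\preceq\pi^2H$. Since $H^{-1}\preceq I$ always,
$$\mathcal R^*\ge\pi^{-2}\Big(Ea_0^TH^{-1}a_0-\frac{|a_0|^2}4\Big)\ge\frac{|a_0|^2}{2\pi^2}\ge\frac{\kappa^2s_0^2}{8\pi^2}.$$
Inserting the values of $M$ from Lemma 8 proves Theorem 2. $\square$

## APPENDIX D

This appendix proves the remaining statements.

1\) *Corollary 3.* In a linear model, (2) is the variance of the weighted least squares estimate. Since $V(s)=2s$, the solution of (4) is $s_i=2\ell_i$, $v_i=4\ell_i$. Theorems 1 and 2 give the claim. $\square$

2\) *Corollary 4.* Let $k$ be the largest index with $L_k\ge L$, so that $L_k\le2L$. Let $s(L)$ solve (4) for $L$. By (2) and (12), the map $T$ for $L_k$ satisfies $T(2s(L))\le2s(L)$. The comparison rule gives $s(L_k)\le2s(L)$, and hence $s_0(L_k)\le2s_0(L)$.

With probability at least $1-\delta$, all of $I_0,\dots,I_k$ contain $\theta_0(f)$. Then $\tilde\theta\in I_k$ as well, so the error is at most the length of $I_k$. Theorem 2 completes the proof. $\square$

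3\) *Proposition 5.* Let $n=\nu^2$, $L=\nu$, $\epsilon=1/(nL)$ and $x_0=(0,1)$. Take $\nu/2$ observations at each of the points $(k/\nu,\pm\epsilon)$, $k=1,\dots,\nu$.

Averaging the observations at one point shows that $T(s')\le s'$ for $s'\equiv4/\nu$. For small $c$, the class contains a bump of height $2c/\nu$ in the first coordinate that meets only one column of the design. By (14), this gives $T(s')\ge s'$ for $s'\equiv c/\nu$. Hence $v_i\asymp1/\nu$.

On $[0,1]\times[-1,1]$, a function $f\in\mathcal H(L)$ differs from an affine function by $O(L)$, in both value and gradient. The intercept and the first slope of the affine function are $O(L+n^{-1}\sum|f(x_i)|)$. The vertical differences show that its second slope is $O(L+(n\epsilon)^{-1}\sum|f(x_i)|)$. Thus
$$|f(x_0)|\le CL\Big(1+\sum_i|f(x_i)|\Big). \tag{24}$$

For $f\in\mathcal K$ the sum in (24) is at most $C\sqrt{n/\nu}$, so $s_0\le CLn^{1/4}$ by (14). Multiples of the second coordinate give the reverse bound. The same functions, used in (14) with $v_i\equiv1/3$, give the bound for linear estimators.

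Finally, if the laws under $f$ and $\tilde f$ are within total variation $1/2$, then $\prod(1-|f(x_i)-\tilde f(x_i)|/2)_+\ge1/2$. So $\sum|f(x_i)-\tilde f(x_i)|\le2\ln2$, and (24) applies to $(f-\tilde f)/2$. $\square$

4\) *A class for which the lower bound fails.* Let $f(x_i)=\theta_0+b_i$, with $\theta_0\in\mathbb R$ and $\sum|b_i|\le1$, and let the noise be uniform on $[-1,1]$. Applying (14) and the comparison rule to single spikes gives $v_i\ge c$. Constant functions then give $s_0\ge c/\sqrt n$.

On the other hand, the expected number of observations above $\theta_0+1$ is at most $1/2$. The expected number above $\theta_0+1-x$ is at least $(nx-1)/2$ for $0\le x\le1$. By Chernoff's bound, the $\lceil C\ln n\rceil$th largest observation, minus one, has root MSE $O(n^{-1}\ln n)$. $\square$
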